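# Critical Horizons of Time-limited Pseudo-optimal $\mathcal H_2$-Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of cumulative time-limited pseudo-optimal model reduction is nonincreasing for all interpolation points and tangential directions. We ask on which intervals $[0,t]$ it tends to zero. For distinct interpolation points and one input, the threshold $t_*$ is given by the Beurling–Malliavin theorem. For $m$ inputs there are $m$ critical horizons, and when $t_*<\infty$ we determine exactly which $m$-tuples the directions can produce. We then prove that independent, uniformly distributed perturbations of any directions fixed in advance move all $m$ horizons to $t_*/m$ almost surely. No separation or regularity of the points is assumed. The perturbation at the point $\sigma$ may be as small as $e^{-\psi(|\sigma|)}$, where $\psi$ is nondecreasing and $\int_1^\infty\psi(\rho)\rho^{-2}d\rho<\infty$, and this integral condition is sharp. For perturbations of fixed size, we also prove a two-sided bound at finite order. It compares the error in each mode with the single-input error on the longer interval $[0,mt]$.

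## I. Introduction

Large-scale models are simulated and controlled over finite periods of time. Time-limited model order reduction (MOR) therefore seeks a reduced-order model (ROM) that is accurate on a prescribed interval $[0,t]$. Balanced truncation was adapted to this problem in [2] and made practical for large systems in [3]. Optimality conditions in the time-limited $\mathcal H_2$-norm were derived in [4], [5].

Zulfiqar, Sreeram and Du [1] extended the pseudo-optimal rational Krylov algorithm [6] and cumulative reduction [7] to this setting. Their algorithms are called TLPORK and TLCURE. In TLCURE, interpolation data are appended until a tolerance is met. The errors of the ROM and of the approximate Gramian are monotone, whatever data are used. Monotonicity, however, does not show that the tolerance will be met.

On the infinite horizon, block methods of this type converge when the points violate the Blaschke condition [8]. Rules for selecting tangential directions are proposed in [9], [10]. On a finite horizon, convergence is a question of completeness of exponentials. Beurling and Malliavin [11], [12] settled it in the scalar case, and random scalar frequencies are treated in [13]. Vector exponentials are studied extensively in [14].

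The closest result known to us is due to Barhoumi, Komornik and Mehrenberger [15]. They consider separated real frequencies of upper uniform density $D^+$ and directions in $\mathbb C^m$. They show that the interval length needed for Ingham-type inequalities lies between $2\pi D^+/m$ and $2\pi D^+$, and that coordinate directions attain every value in between. Their theorem does not concern completeness, and it does not say which value is typical.

In this paper, we ask how long an interval a given sequence of distinct interpolation points can serve, and how the answer depends on the directions. Let $t_*$ be the single-input threshold.

- Theorem 1 describes all the possibilities when $t_*<\infty$. In particular, the threshold for $m\ge2$ inputs can be any number in $[0,t_*]$.
- Theorem 2 shows that small random perturbations of directions fixed in advance make the threshold exactly $t_*/m$. It also identifies how fast the perturbations may decay. This is a Beurling–Malliavin theorem for vector exponentials.
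- Theorem 3 is the finite-order counterpart for perturbations of fixed size.

Counting dimensions suggests the factor $m$, but Theorem 1 shows that the count can be wrong. The main work is to construct matrix functions of exponential type that obstruct convergence as soon as $t>t_*/m$.

## II. Preliminaries

Let $H(s)=C(sI-A)^{-1}B$ have $m$ inputs and $p$ outputs, with $A$ Hurwitz. Let $h(\tau)=Ce^{A\tau}B$ and $P_T=\int_0^te^{A\tau}BB^*e^{A^*\tau}d\tau$. The interpolation points $\Lambda=\{\sigma_1,\sigma_2,\dots\}$ are distinct and have positive real parts. The tangential directions $c_k\in\mathbb C^m$ are nonzero.

| Notation | Meaning |
|---|---|
| $[\cdot]^*$ | Conjugate transpose |
| $x_-$ | $\max(-x,0)$ |
| $\operatorname{cond}(\cdot)$ | Spectral condition number |
| $s_{\min}(\cdot)$ | Smallest singular value |
| $e_j$ | $j$th coordinate vector |

**Definition 1.** $\|H\|_{\mathcal H_{2,t}}^2=\int_0^t\|h(\tau)\|_F^2\,d\tau$.

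**Definition 2.** $PW_t$ is the space of transforms $G(s)=\int_0^te^{-s\tau}g(\tau)d\tau$ of scalar or row functions $g\in L^2(0,t)$, with $\|G\|=\|g\|_{L^2}$.

Thus $\|G(s)\|\le\sqrt t\,e^{t(\operatorname{Re}s)_-}\|G\|$, and $PW_t\cdot PW_\theta\subset PW_{t+\theta}$. Every $PW_\theta$ contains a scalar function with prescribed orders of vanishing at finitely many points. One multiplies the transform of a narrow smooth bump by a polynomial.

**Definition 3.** The *single-input horizon* $t_*\in[0,\infty]$ is the infimum of those $t$ for which a nonzero scalar function in $PW_t$ vanishes on $\Lambda$.

### A. TLPORK and TLCURE [1]

Let $E(\tau)=[\,e^{-\sigma_1\tau}c_1\ \cdots\ e^{-\sigma_r\tau}c_r\,]$. The Sylvester and Lyapunov equations of TLPORK have the solutions
$$V=-\int_0^te^{A\tau}BE(\tau)\,d\tau,\qquad Q=\int_0^tE(\tau)^*E(\tau)\,d\tau .$$
The ROM $\hat H_r$ has impulse response $\hat h_r(\tau)=-CVQ^{-1}E(\tau)^*$, and the approximate Gramian is $P_r=VQ^{-1}V^*$. Following [1, Remark 5], we identify TLCURE with the sequence $\hat H_1,\hat H_2,\dots$. The directions always refer to $B$, and not to a residual input matrix.

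Let $\Pi_r$ be the orthogonal projector of $L^2(0,t;\mathbb C^m)$ onto the span of the columns of $E$. Then
$$\hat h_r^*=\Pi_rh^*,\qquad x^*(P_T-P_r)x=\|(I-\Pi_r)B^*e^{A^*\tau}x\|^2. \tag{1}$$
For $r\le\infty$, let $\mathcal N_t^r$ be the space of rows $G\in PW_t$ with $G(\sigma_k)c_k=0$ for all $k\le r$. Write $\mathcal N_t=\mathcal N_t^\infty$. By duality,
$$\|(I-\Pi_r)u\|=\max\Big\{\Big|\int_0^tg(\tau)u(\tau)\,d\tau\Big|:\ G\in\mathcal N_t^r,\ \|G\|\le1\Big\}. \tag{2}$$
For $u=e^{-z\tau}v$, the integral equals $G(z)v$.

### B. Classical Results

**Beurling–Malliavin** [11], [12, Ch. IX]. If $\Lambda$ has a finite accumulation point or $\sum\operatorname{Re}(1/\sigma_k)=\infty$, then $t_*=\infty$. Otherwise, put $\omega_k=1/\operatorname{Im}(1/\sigma_k)$ for the nonreal points. Call a family of disjoint bounded intervals *long* if $\sum|I|^2/(1+\operatorname{dist}(0,I)^2)=\infty$. Then $t_*/2\pi$ is the supremum of those $D\ge0$ for which some long family has $\#\{k:\omega_k\in I\}\ge D|I|$ on each of its intervals.

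**Paley–Wiener.** Let $F$ be entire and square integrable on the imaginary axis, with $\|F(s)\|=O(e^{t(\operatorname{Re}s)_-+\epsilon|s|})$ for every $\epsilon>0$. Then $F\in PW_t$ and $\|F\|^2=\frac1{2\pi}\int\|F(i\omega)\|^2d\omega$.

**Ingham and Levinson** [12, Chs. IV, VII], [16]. Let $\psi\ge0$ be nondecreasing, and consider the condition
$$\int_1^\infty\psi(\rho)\rho^{-2}d\rho<\infty. \tag{3}$$
If (3) holds, every $PW_\theta$ contains a scalar $X$ with $X(0)\ne0$ and $|X(i\omega)|\le e^{-\psi(|\omega|)}$. If (3) fails, a periodic $L^2$ function that vanishes on an interval and has Fourier coefficients $O(e^{-\psi(|k|)})$ is zero.

**Brudnyi–Ganzburg** [17]. Let $f$ be a real polynomial of degree at most two, and let $\mathcal E$ be a measurable subset of a convex body $\mathcal K\subset\mathbb R^\nu$. Then $\sup_{\mathcal K}|f|\le(4\nu|\mathcal K|/|\mathcal E|)^2\sup_{\mathcal E}|f|$.

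**Kós** [18], see also [19]. If $f$ is a sum of $\nu$ exponentials whose exponents have nonpositive real parts, then $|f(T)|^2\le4\nu^2T^{-1}\int_0^T|f|^2$.

## III. Main Results

We first determine what arbitrary directions can achieve. We then construct the matrix functions needed for perturbed directions and apply them at infinite and finite order.

### A. Critical Horizons

**Lemma 1.** The following hold.

(i) If $G\in PW_t$ and $G(\zeta)=0$, then $G/(s-\zeta)\in PW_t$, with norm at most $t\|G\|$.

(ii) The number $d(t)=\dim\{G(z):G\in\mathcal N_t\}$ is the same for all $z\notin\Lambda$.

(iii) Let $\varphi\in PW_t$ be a nonzero scalar function, and let $\epsilon>0$. There is $\tilde\varphi\in PW_t$ with $\|\tilde\varphi-\varphi\|\le\epsilon$ whose zeros are simple, include the zeros of $\varphi$, and lie within $\epsilon$ of them.

**Proof.** (i) The quotient is the transform of
$$\int_0^\tau e^{\zeta(\tau-x)}g(x)\,dx=-\int_\tau^te^{\zeta(\tau-x)}g(x)\,dx.$$
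One of the two kernels is bounded by one.

(ii) Suppose that $G_1,\dots,G_d\in\mathcal N_t$ have independent values at some point. Fix a $d\times d$ minor that is not identically zero. If the values at $z$ are dependent, an invertible constant recombination gives $G_1(z)=0$. Replace $G_1$ by $G_1/(s-z)\in\mathcal N_t$. This lowers the order of the minor at $z$ by one, so the process ends with independent values at $z$.

(iii) Move the surplus copies of the multiple zeros to new distinct positions, one at a time. Multiplication by $(s-\zeta')/(s-\zeta)$ changes the function by at most $t|\zeta-\zeta'|$ times its norm. Sufficiently small displacements therefore give a nonzero limit in $PW_t$. Each disc is affected finitely often, so Hurwitz's theorem identifies the zeros of the limit. ∎

**Definition 4.** The *critical horizons* are $t_j=\inf\{t:d(t)\ge j\}$ for $j=1,\dots,m$.

**Theorem 1.** The critical horizons have the following properties.

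(i) If $t<t_1$, then $\|H-\hat H_r\|_{\mathcal H_{2,t}}\to0$ and $P_r\to P_T$ for every system.

(ii) If $\operatorname{Re}\lambda<0$ and $-\bar\lambda\notin\Lambda$, the rows $b$ for which TLCURE converges on $b/(s-\lambda)$ form a subspace of dimension $m-d(t)$.

(iii) If $t>t_m$, the error has a positive limit for every $H$ that has a pole $\lambda$ with $-\bar\lambda\notin\Lambda$.

(iv) They satisfy
$$0\le t_1\le\dots\le t_m\le t_*\le t_1+\dots+t_m. \tag{4}$$

(v) For every $\Lambda$ with $t_*<\infty$, each tuple satisfying (4) is produced by some directions.

**Proof.** (i) Here $\mathcal N_t=\{0\}$, so the claim follows from (1) and (2).

(ii) By (2), convergence is equivalent to $G(-\bar\lambda)b^*=0$ for all $G\in\mathcal N_t$.

(iii) Put $z=-\bar\lambda$. Some column $u$ of $h^*$ contains a term $\tau^le^{-z\tau}v$ with $v\neq0$ and $l$ maximal. Choose $t'\in(t_m,t)$ and $G\in\mathcal N_{t'}$ with $G(z)v\ne0$. Choose a scalar $X\in PW_{t-t'}$ with a zero of order exactly $l$ at $z$, and with zeros of sufficiently high order at the mirror images of the other poles. Then $XG\in\mathcal N_t$. Its pairing with $u$ in (2) is $(-1)^lX^{(l)}(z)G(z)v\ne0$.

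(iv) If a scalar $\varphi\in PW_t$ vanishes on $\Lambda$, then $\varphi e_j^T\in\mathcal N_t$ for every $j$. Hence $t_m\le t_*$. If $t_m<\infty$, choose $G_j\in\mathcal N_{t_j+\epsilon}$ with independent values at $0$. Their determinant is a nonzero element of $PW_{\sum t_j+m\epsilon}$, and it vanishes on $\Lambda$.

(v) We use coordinate directions, as in [15], but vary their frequencies from one scale to the next. Assume $t_*>0$, and put $D=t_*/2\pi$ and $\beta_j=t_j/t_*$ for the desired tuple. By (4), for each $j$ there is a probability vector $q^{(j)}$ with $q_j^{(j)}=\beta_j$ and $q_i^{(j)}\le\beta_i$ for all $i$.

A long family stays long when its intervals shorter than a given length are removed. Only finitely many of the remaining intervals meet a given bounded set. We can therefore choose $R_0=0$ and $R_l\ge\max(1,2R_{l-1})$ so that $\{R_{l-1}\le|\omega|<R_l\}$ contains finitely many disjoint intervals with
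$$|I|\ge l,\qquad \#\{k:\omega_k\in I\}\ge(1-1/l)D|I|,\qquad\sum\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}\ge1 .$$

In each component of this set, label the $\omega_k$ from left to right with the frequencies $q^{(j)}$, where $j\equiv l \pmod m$. At each step, use the label that is furthest behind its quota. The deficits stay above $-1$ and sum to zero. So, in any run of consecutive points, each label is within $m$ of its quota. Label the real $\sigma_k$ arbitrarily, and set $c_k=e_j$ when $\sigma_k$ has label $j$.

The selected intervals with $l\equiv j$ show that class $j$ has Beurling–Malliavin density at least $\beta_jD$. An arbitrary interval $I$ meets $O(\log(2+|I|))$ components. It therefore contains at most
$$\beta_j\,\#\{k:\omega_k\in I\}+O\big(m\log(2+|I|)\big)$$
points of class $j$. Short intervals can be discarded, so the density is at most $\beta_jD$.

Thus class $j$ has single-input horizon $t_j$. Since $\mathcal N_t$ is the direct sum of the $m$ scalar spaces, these are the critical horizons. ∎

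**Remark 1.** The tuple $(t_*,\dots,t_*)$ satisfies (4). Suitable directions therefore let the same points serve $m$ inputs on as long an interval as they serve one. Theorem 2 will show that this gain does not survive perturbation.

### B. Perturbed Tangential Directions

**Definition 5.** The directions are *perturbed at levels* $\eta_k\in(0,1]$ if
$$c_k=c_k^0+\eta_k\xi_k .$$
Here the $c_k^0$ are deterministic, $\|c_k^0\|\le1$, and $\xi_k$ is uniform in the unit ball of $\mathbb R^m$ or $\mathbb C^m$. The $\xi_k$ are independent, except that disjoint pairs of indices may be tied by $c_l=\bar c_k$. In a tied pair, $\xi_k$ is complex and $\eta_l=\eta_k$.

Tied pairs cover the conjugate data needed for a real ROM. Only the line spanned by $c_k$ matters, so $c_k^0=0$ covers Gaussian directions.

We begin in an open disc $\mathcal D$ of radius $R$. Let it contain distinct points $\zeta_1,\dots,\zeta_\nu$ with directions $c_k$. Let $b_k$ be a Möbius map of $\mathcal D$ onto the unit disc with $b_k(\zeta_k)=0$. Start from $\Theta=I$, and for each $k$ replace $\Theta$ by
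$$(I-\pi_k+b_k\pi_k)\,\Theta,$$
where $\pi_k$ is the orthogonal projector onto $\Theta(\zeta_k)c_k$. The result is a Blaschke–Potapov product [20]. It is unitary on $\partial\mathcal D$, and it satisfies $\det\Theta=\prod b_k$ and $\Theta(\zeta_k)c_k=0$.

The determinant has simple zeros, so the columns of $\operatorname{adj}\Theta(\zeta_k)$ are multiples of $c_k$. For a row $G$ holomorphic near $\zeta_k$, this gives
$$G(\zeta_k)c_k=0\ \Longrightarrow\ G\Theta^{-1}\text{ is holomorphic at }\zeta_k. \tag{5}$$
By (5) and the maximum principle, reordering the points changes $\Theta$ only by a constant unitary left factor.

The next lemma is a tool. Its proof uses the leave-one-out conditioning familiar from smoothed analysis [21]. Related estimates for random block Krylov matrices appear in [22].

**Lemma 2.** Let the directions be perturbed at levels at least $\eta$, and let $L\ge1$. With probability at least $1-32m\nu/(\eta\sqrt L)$,
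$$\operatorname{cond}\Theta(s)\le1+\frac{2R\nu L}{\min_k|s-\zeta_k|}\qquad\text{for all }s\in\mathcal D .$$

**Proof.** Let $\Theta_k$ be the product with $\zeta_k$ omitted, and put
$$\kappa_k=\frac{\|\Theta_k(\zeta_k)\|\,\|c_k\|}{\|\Theta_k(\zeta_k)c_k\|}\ge1 .$$
Map $\mathcal D$ onto the unit disc so that $s$ goes to $0$, and let $\zeta_k'$ be the image of $\zeta_k$. Then $|\zeta_k'|=|b_k(s)|\ge|s-\zeta_k|/2R$.

Let $\Xi$ be a constant matrix of norm one. Processing the $k$th point last shows that, up to unitary factors, $\Theta\Xi\Theta^{-1}$ has at $\zeta_k'$ the residue
$$(1-|\zeta_k'|^2)\,(I-\pi_k)\,\Theta_k(\zeta_k)\,\Xi\,\Theta_k(\zeta_k)^{-1}\pi_k .$$
Its norm is at most $\kappa_k$. On the unit circle, $\|\Theta\Xi\Theta^{-1}\|=1$. Cauchy's formula at $0$, followed by maximization over $\Xi$, gives
$$\operatorname{cond}\Theta(s)\le1+\sum_k\kappa_k/|\zeta_k'| .$$
It remains to prove $\Pr(\kappa_k>L)\le32m/(\eta\sqrt L)$. We first find a matrix $\Omega\ne0$, independent of $c_k$, with
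$$\kappa_k\le\|\Omega\|\,\|c_k\|^2/|c_k^*\Omega c_k|. \tag{6}$$

If $k$ has no partner in $\mathcal D$, take $\Omega=\Theta_k(\zeta_k)^*\Theta_k(\zeta_k)$. The right side of (6) is then $\kappa_k^2$.

If $k$ has the partner $l$ in $\mathcal D$, let $\Theta_{kl}$ omit both points. Put $x=\Theta_{kl}(\zeta_l)c_l$ and $y=\Theta_{kl}(\zeta_k)u$ for $u\in\mathbb C^m$. Then
$$\|x\|^2\|\Theta_k(\zeta_k)u\|^2=\|x\|^2\|y\|^2-(1-|b_l(\zeta_k)|^2)\,|x^*y|^2=\|\gamma\, x\otimes y+\gamma' y\otimes x\|^2,$$
where the real numbers $\gamma,\gamma'$ satisfy $\gamma^2+\gamma'^2=1$ and $2\gamma\gamma'=|b_l(\zeta_k)|^2-1$. The last tensor is $\mathcal Q(c_l,u)$ for a bilinear map $\mathcal Q$ that is independent of the pair. Hence
$$\kappa_k\le\|\mathcal Q\|\,\|c_k\|^2/\|\mathcal Q(\bar c_k,c_k)\|.$$
Compose $\mathcal Q$ with a unit functional that preserves its norm. The matrix $\Omega$ of the resulting bilinear form satisfies (6).

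Now let $f(c)$ be the real or the imaginary part of $c^*\Omega c$. It can be chosen so that $|f(\xi)|\ge\|\Omega\|/2$ for some unit vector $\xi$ in the ball of Definition 5. In the complex case, this follows by splitting $\Omega$ into its Hermitian and skew-Hermitian parts. In the real case $\Omega\succeq0$, so $(\Omega+\bar\Omega)/2\succeq\Omega/2$.

Since
$$f(c_k^0+\eta_k\xi)+f(c_k^0-\eta_k\xi)-2f(c_k^0)=2\eta_k^2f(\xi),$$
the supremum of $|f(c_k)|$ over the ball is at least $\eta^2\|\Omega\|/4$. On the event $\kappa_k>L$, (6) gives $|f(c_k)|\le4\|\Omega\|/L$. Conditionally on the other directions, the Brudnyi–Ganzburg inequality in dimension at most $2m$ bounds the probability of this event by $8m\cdot4/(\eta\sqrt L)$. ∎

Lemma 2 concerns one disc and carries no information about time intervals. To reach entire functions, we join expanding discs by the classical Mittag-Leffler procedure, with control of the growth.

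**Lemma 3.** Let $\rho_j=16^j\rho_0$, $w_0\ge3$ and $w_{j+1}\ge4w_j$. Let $U_j$ be holomorphic and invertible near $|s-z|\le\rho_j$, with $\|U_j^{\pm1}\|\le e^{w_j}$ on that disc. Then there are holomorphic matrices $F_j$ on $|s-z|<\rho_j/16$ such that
$$F_{j+1}=F_jU_j,\qquad F_0(z)=I,\qquad\|F_j\|\le e^{4w_j}.$$

**Proof.** Put $f_0=I$. Let $n_j$ be the least integer with $16^{n_j}\ge e^{6w_j}$. Let $f_{j+1}$ be the Taylor polynomial of $f_jU_j$ at $z$ of degree less than $n_j$.

Suppose that $\|f_j\|\le e^{3w_j}$ on $|s-z|\le\rho_j$. Cauchy's estimates give
$$\|f_{j+1}\|\le\tfrac{16}{15}e^{4w_j}16^{n_j-1}\le e^{3w_{j+1}}\quad\text{on }|s-z|\le\rho_{j+1},$$
which continues the induction. They also give
$$\|f_{j+1}-f_jU_j\|\le\tfrac{16}{15}e^{-2w_j}\quad\text{on }|s-z|\le\rho_j/16 .$$
Define
$$F_j=f_j+\sum_{i\ge j}(f_{i+1}-f_iU_i)(U_jU_{j+1}\cdots U_i)^{-1}.$$
The inverse has norm at most $e^{4w_i/3}$. The series therefore converges uniformly on $|s-z|\le\rho_j/16$ and has norm at most one. Its terms vanish at $z$. Multiplying by $U_j$ gives $F_jU_j=F_{j+1}$. ∎

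We now fix the setting of the construction. Let $z\in\mathbb C$ and $M\ge\max(16,m)$. Let $\varphi$ be an entire function with simple zeros $\zeta_k$, which carry perturbed directions. Assume that
$$\#\{k:|\zeta_k-z|\le\rho\}\le M\rho\qquad\text{for all }\rho>0. \tag{7}$$
Put $\rho_j=16^jM^2$ and $\mathcal D_j=\{|s-z|<2\rho_j\}$. Choose numbers $a_j$ with
$$a_{j+1}\ge4a_j,\qquad e^{a_j}\ge\rho_j,\qquad e^{a_j}\ge1/\eta_k\ \text{ whenever }\zeta_k\in\mathcal D_j. \tag{8}$$
Let $W(\rho)=a_{j+1}$, where $j\ge0$ is least with $\rho<\rho_j/16$. Finally, put
$$\ell(s)=\min\big(1,\min_k|s-\zeta_k|\big),\qquad\Gamma(s)=e^{133W(|s-z|)}/\ell(s).$$

The singular factor $1/\ell$ can be removed from bounds on holomorphic functions. The mean of $1/|s-\zeta|$ over a unit disc is at most $2$. By (7), the mean of $1/\ell$ over the unit disc about $s$ is therefore at most $5M(1+|s-z|)$. If $F$ is holomorphic and $\|F\|\le L\ell^{-q}$ on that disc, subharmonicity of $\log\|F\|$ and Jensen's inequality give
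$$\|F(s)\|\le L\big(5M(1+|s-z|)\big)^q. \tag{9}$$
In particular, for entire $F$ and $\beta\ge0$,
$$\|F\|^{1/q}\le e^{\beta(\operatorname{Re}s)_-}\Gamma\ \Longrightarrow\ \|F\|^{1/q}\le e^{\beta+\beta(\operatorname{Re}s)_-+135W(|s-z|+1)}. \tag{10}$$

**Lemma 4.** With probability at least $1-1/M$, there are an entire matrix $Y$ and a meromorphic matrix $Z$, both $m\times m$, with the following properties.

(i) $Y(\zeta_k)c_k=0$ for all $k$.

(ii) $GZ$ is entire for every entire row $G$ with $G(\zeta_k)c_k=0$ for all $k$.

(iii) $\|Y\|\le|\varphi|^{1/m}\Gamma$ and $\|Z\|\le|\varphi|^{-1/m}\Gamma$ away from the zeros of $\varphi$.

(iv) $s_{\min}(Y(z))\ge e^{-14a_0}|\varphi(z)|^{1/m}$ and $s_{\min}(Z(z))\ge e^{-14a_0}|\varphi(z)|^{-1/m}$.

**Proof.** Let $\Theta^{(j)}$ be the Blaschke–Potapov product for $\mathcal D_j$. Apply Lemma 2 with $\nu\le2M\rho_j$ and $L=e^{10a_j}$. The failure probabilities sum to at most $\sum_j64\rho_j^{-2}\le1/M$. Outside these events,
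$$\operatorname{cond}\Theta^{(j)}\le e^{13a_j}/\ell\quad\text{on }\mathcal D_j,\text{ for every }j.$$

The function $\varphi/\det\Theta^{(j)}$ is holomorphic and has no zeros in $\mathcal D_j$. We may therefore define
$$\Psi_j=\big(\varphi/\det\Theta^{(j)}\big)^{1/m}\,\Theta^{(j)}.$$
Its determinant is $\varphi$, so
$$\|\Psi_j^{\pm1}\|\le|\varphi|^{\pm1/m}e^{13a_j}/\ell. \tag{11}$$
By (5), the matrix $U_j=\Psi_j\Psi_{j+1}^{-1}$ and its inverse are holomorphic in $\mathcal D_j$. The powers of $|\varphi|$ in (11) cancel, so both have norm at most $e^{26a_{j+1}}\ell^{-2}$. By (9), both have norm at most $e^{30a_{j+1}}$ on $|s-z|\le\rho_j$.

Apply Lemma 3 with $w_j=30a_{j+1}$ to $U_j$, and also to $(U_j^{-1})^T$. Call the results $F_j$ and $\tilde F_j$. On $|s-z|<\rho_j/16$, set
$$Y=F_j\Psi_j,\qquad Z=\Psi_j^{-1}\tilde F_j^T .$$
These definitions agree for successive $j$. Property (i) is immediate, and (ii) follows from (5). Property (iii) follows from (11) and $\|F_j\|,\|\tilde F_j\|\le e^{120a_{j+1}}$.

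Finally, $Y(z)=\Psi_0(z)$ and $Z(z)=\Psi_0(z)^{-1}$. By (7), $\ell(z)\ge1/M$, so (11) gives (iv). ∎

### C. Critical Horizons under Perturbation

**Theorem 2.** Let $\Lambda$ be any sequence of distinct points in the open right half-plane, with directions perturbed as in Definition 5.

(i) For arbitrary levels $\eta_k$, almost surely $t_1\ge t_*/m$.

(ii) Suppose that $\eta_k\ge e^{-\psi(|\sigma_k|)}$ for a nondecreasing $\psi\ge0$ satisfying (3). Then almost surely
$$t_1=\dots=t_m=t_*/m .$$

(iii) Condition (3) is sharp. Let $m\ge2$, and let $\psi\ge0$ be nondecreasing and violate (3). For $k\in\mathbb Z$, take $\sigma_k=1+ik$ and $c_k=e_1+e^{-\psi(|\sigma_k|)}\xi_k$, with independent complex $\xi_k$. Then $t_*=2\pi$, and almost surely $t_1=t_*/(m-1)$ and $t_m=t_*$.

**Proof.** The spaces of values below are obtained from limits of Gram matrices, so they depend measurably on the directions.

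(i) Fix a rational $t>0$, and put $d=\max_{t'<t}d(t')$. For each $k$, drop the interpolation condition at $\sigma_k$, and also the one at its partner if there is one. Let $\mathcal V_k$ be the space of values $G(\sigma_k)$ of the rows $G\in\bigcup_{t'<t}PW_{t'}$ that satisfy the remaining conditions.

By Lemma 1(ii) for the reduced sequence, $\dim\mathcal V_k$ equals the dimension of the values of these rows at $0$. That dimension is $d$. Indeed, the dropped conditions can be restored by a scalar factor that is nonzero at $0$ and lies in $PW_\theta$, with $\theta$ arbitrarily small.

The space $\mathcal V_k$ is independent of $c_k$. So, almost surely, for every $k$ either $\mathcal V_k=\{0\}$ or $\mathcal V_kc_k\ne\{0\}$.

Suppose that $t>t_1$, so that $d\ge1$. Choose $t'<t$ and $G_1,\dots,G_d\in\mathcal N_{t'}$ with independent values at $0$. Their values at $\sigma_k$ lie in $\{v\in\mathcal V_k:vc_k=0\}$, which has dimension $d-1$. Hence some nonzero $d\times d$ minor, an element of $PW_{dt}$, vanishes on $\Lambda$. Thus $t_*\le mt$ for every rational $t>t_1$.

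(ii) By (i), it suffices to prove $t_m\le t_*/m$ when $t_*<\infty$. Fix $T>t_*$. Lemma 1 provides a scalar $\varphi\in PW_T$ that vanishes on $\Lambda$, has simple zeros, and satisfies $\varphi(0)\ne0$. Give its zeros outside $\Lambda$ independent auxiliary directions, perturbed at level one.

By Jensen's formula, (7) holds with $z=0$ for all large $M$. The numbers
$$a_j=\sum_{i=0}^j4^{j-i}\big(\log\rho_i+\psi(2\rho_i)\big)$$
satisfy (8). Condition (3) and monotonicity give $\sum_i16^{-i}\psi(2\rho_i)<\infty$, and hence $\sum_j16^{-j}a_j<\infty$. It follows that $W$ satisfies (3). In particular, $W(\rho)=o(\rho)$.

With probability at least $1-1/M$, Lemma 4 and (10) give an entire matrix $Y$ with $Y(\sigma_k)c_k=0$, with $Y(0)$ invertible, and with
$$\|Y(s)\|=O\Big(e^{(T/m)(\operatorname{Re}s)_-+135W(|s|+1)}\Big).$$
For any $\theta>0$, the multiplier theorem of Section II-B gives $X\in PW_\theta$ with $X(0)\ne0$ and
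$$|X(i\omega)|\le e^{-135W(|\omega|+1)}/(1+|\omega|).$$
By the Paley–Wiener theorem, the rows of $XY$ belong to $\mathcal N_{T/m+\theta}$. Their values at $0$ are independent, so $t_m\le T/m$. This event does not involve the auxiliary directions. Let $M\to\infty$, and then let $T$ decrease to $t_*$ along a sequence.

(iii) Fourier series give $t_*=2\pi$. Let $t<2\pi$ and $G\in\mathcal N_t$, and let $G_1$ be the first entry of $G$. The interpolation conditions give $G_1(1+ik)=O(e^{-\psi(|k|)})$. Up to a constant factor, these numbers are the Fourier coefficients of $e^{-\tau}g_1(\tau)$, which vanishes on $(t,2\pi)$. Levinson's theorem gives $G_1=0$. Hence $t_m=2\pi$.

The other entries of $G$ satisfy the interpolation conditions whose directions are the last $m-1$ coordinates of the $\xi_k$. These span independent, uniformly distributed lines in $\mathbb C^{m-1}$. Part (ii) in dimension $m-1$ gives $t_1=2\pi/(m-1)$. ∎

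**Remark 2.** Under the hypothesis of (ii), the system $\{e^{-\sigma_k\tau}c_k\}$ is almost surely complete in $L^2(0,t;\mathbb C^m)$ for $t<t_*/m$ and incomplete for $t>t_*/m$. Below the threshold, TLCURE converges for every system. Above it, TLCURE stalls for every system that has a pole outside $\{-\bar\sigma_k\}$. The nominal directions $c_k^0$ do not affect the threshold. We make no claim at $t=t_*/m$.

### D. Error at Finite Order

The factor $m$ in the length of the interval is already present at finite order. Define the root-mean-square errors
$$\varepsilon_r(t,z,v)=t^{-1/2}\|(I-\Pi_r)e^{-z\tau}v\|,$$
$$\alpha_r(T,z)=T^{-1/2}\min_{x\in\mathbb C^r}\Big\|e^{-z\tau}-\sum_{k\le r}x_ke^{-\sigma_k\tau}\Big\|_{L^2(0,T)}.$$
The first is the TLPORK error in the mode with pole $-\bar z$ and input row $v^*$. The second is the single-input error with the same points.

**Theorem 3.** There is an absolute constant $K$ with the following property. Let the directions be perturbed at levels at least $\eta$. Let $t>0$, $0<\delta<1$, $\operatorname{Re}z\ge0$ and $\Delta=\min_{k\le r}|z-\sigma_k|>0$. Put
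$$N=r+m+\frac1\eta+\frac1\delta+t\operatorname{Re}z+\frac1{t\Delta}.$$
With probability at least $1-\delta$, every unit vector $v$ satisfies
$$N^{-K}\alpha_r(mt,z)^{1/m}\le\varepsilon_r(t,z,v)\le N^{K}\alpha_r(mt,z)^{1/m}. \tag{12}$$

**Proof.** Rescale time so that $t=1$. The symbols $K_0,K_1,\dots$ denote absolute constants. Put $\theta=(r+1)^{-2}$ and $\mu(T)=\sqrt T\,\alpha_r(T,z)$. By (2), $\mu(T)$ is the maximum of $|\varphi(z)|$ over the scalar $\varphi\in PW_T$ of norm one that vanish at $\sigma_1,\dots,\sigma_r$.

*Step 1: Scalar estimates.* Integrating Kós's inequality gives $\mu(T')\le(T'/T)^{2/\theta}\mu(T)$ for $T'\ge T$. Hence
$$\mu\big(m(1+\theta)\big)\le e^2\mu(m),\qquad\mu\big(m(1-\theta)\big)\ge e^{-3}\mu(m). \tag{13}$$
Put $\tau_k=\min(1/N,1/|z-\sigma_k|)$. The function
$$\int_0^{1/N}e^{-(s-i\operatorname{Im}z)\tau}d\tau\ \prod_{k\le r}\big(1-e^{-(s-\sigma_k)\tau_k}\big)$$
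belongs to $PW_1$ and vanishes at the $\sigma_k$. Since $\tau_k\operatorname{Re}\sigma_k\le2$, its norm is at most $(1+e^2)^r$. Its modulus at $z$ is at least $(eN)^{-1}(4N^2)^{-r}$. Therefore
$$\mu(m)\ge\mu(1)\ge N^{-K_0r}. \tag{14}$$

*Step 2: A multiplier.* Take $M=N^{K_1}$ with $K_1$ large. In particular, $1/M\le\min(\theta,\delta/2)$. The numbers $a_j=2\cdot4^j\log M$ satisfy (8), and they give
$$W(\rho)\le8\big(1+16\sqrt\rho/M\big)\log M .$$
Let $\chi$ be the transform of the probability density on $(0,1)$ proportional to $e^{-1/(\tau(1-\tau))}$. This standard bump satisfies $|\chi(i\omega)|\le K_2e^{-\sqrt{|\omega|}/K_2}$. Put
$$X(s)=\frac{\chi\big((s-i\operatorname{Im}z)/M\big)}{\chi(\operatorname{Re}z/M)}.$$
Then $X\in PW_{1/M}$ and $X(z)=1$. The denominator is at least $1/e$.

Let $F$ be an entire scalar or row function that satisfies the hypothesis of (10), with $\beta\le1$ and an integer $q\ge1$. At $s=i(\operatorname{Im}z+\omega)$ we have $|s-z|+1\le2M+|\omega|$. Hence
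$$|X|\,\|F\|^{1/q}\le M^{K_3}\exp\Big[\Big(\frac{K_3\log M}{\sqrt M}-\frac1{K_2}\Big)\sqrt{\frac{|\omega|}M}\,\Big]\le\frac{M^{K_4}}{1+|\omega|},$$
provided $K_1$ is large enough. By the Paley–Wiener theorem,
$$X^qF\in PW_{q(\beta+\theta)},\qquad\|X^qF\|\le M^{K_4q}. \tag{15}$$

*Step 3: Upper bound.* Apply Lemma 4 to $\varphi=\prod_{k\le r}(s-\sigma_k)$. Condition (7) holds because $r/\Delta\le M$.

Let $G\in\mathcal N_1^r$ have norm one. Choose a unit vector $y$ with $|G(z)Z(z)y|=\|G(z)Z(z)\|$, and put
$$F=\varphi\,(GZy)^m .$$
This function is entire and vanishes at $\sigma_1,\dots,\sigma_r$. Lemma 4 gives
$$|F|^{1/m}\le e^{(\operatorname{Re}s)_-}\Gamma,\qquad|F(z)|^{1/m}\ge M^{-28}\|G(z)\|.$$
By (15), $X^mF\in PW_{m(1+\theta)}$. The extremal property of $\mu$ now gives
$$\|G(z)\|\le M^{28+K_4}\,\mu\big(m(1+\theta)\big)^{1/m}.$$
Together with (2) and (13), this proves the upper bound.

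*Step 4: Lower bound.* Put $T=m(1-\theta)$, and let $\varphi_0\in PW_T$ attain $\mu(T)$. Let $\zeta$ be any zero of $\varphi_0$ in addition to the $r$ prescribed simple zeros. Then $\varphi_0/(s-\zeta)$ still vanishes at $\sigma_1,\dots,\sigma_r$. Lemma 1(i) and extremality give $|z-\zeta|\ge1/T$.

Lemma 1(iii) therefore provides $\varphi\in PW_T$ with simple zeros that include $\sigma_1,\dots,\sigma_r$, and with
$$\|\varphi\|\le2,\qquad|\varphi(z)|\ge\mu(T)/2,\qquad\varphi\ne0\ \text{ on }|s-z|<1/(2N).$$
By Jensen's formula, $\varphi$ has at most $eT\rho+\log\big(4\sqrt T/\mu(T)\big)$ zeros within $\rho$ of $z$. In view of (13) and (14), condition (7) holds when $K_1$ is large.

Give the additional zeros independent auxiliary directions at level one, and apply Lemma 4. Then
$$\|Y\|\le2e^{(1-\theta)(\operatorname{Re}s)_-}\Gamma .$$
Given $v$, let $y$ be the unit vector along $Y(z)v$. By (15), the row $G=Xy^*Y$ belongs to $\mathcal N_1^r$ and has norm at most $2M^{K_4}$. Moreover,
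$$|G(z)v|=\|Y(z)v\|\ge M^{-28}\big(\mu(T)/2\big)^{1/m}.$$
Together with (2) and (13), this proves the lower bound. The two applications of Lemma 4 fail with total probability at most $2/M\le\delta$. ∎

**Remark 3.** If $x^*A=\lambda x^*$, then (1) gives
$$x^*(P_T-P_r)x=t\,\varepsilon_r(t,-\bar\lambda,B^*x)^2 .$$
So (12) bounds the Gramian error from both sides along each left eigenvector with $-\bar\lambda\notin\Lambda$. For normal $A$, these quantities sum to $\operatorname{tr}(P_T-P_r)$ over an orthonormal eigenbasis. For $H=\sum_iR_i/(s-\lambda_i)$, the triangle inequality gives
$$\|H-\hat H_r\|_{\mathcal H_{2,t}}\le\sqrt t\,\sum_i\|R_i\|_F\max_{\|v\|=1}\varepsilon_r(t,-\bar\lambda_i,v).$$

**Remark 4.** The constant $K$ produced by the proof is large. Theorem 3 identifies the rate of decay, but it is not a practical stopping criterion.

### E. Extension to the Dual and Generalized Problems

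The output-side algorithms of [1], namely O-TLPORK and W-type TLCURE, are the same construction applied to the transposed system. All the results hold for them with $p$ in place of $m$.

For an interval $[t_a,t_b]$, a shift of time multiplies each function $e^{-\sigma_k\tau}c_k$ by a nonzero scalar. It also leaves the poles of $H$ unchanged. Theorems 1 and 2 therefore hold with $t=t_b-t_a$.

### F. Choice of the User-defined Parameters

Suppose that the data are fixed in advance and that convergence must survive small random errors in the directions. Then it suffices to choose points with $t_*>mt$, and points with $t_*<mt$ fail. The quantity $t_*$ is computed from the points alone. When $p<m$, the output-side algorithm has the weaker requirement $t_*>pt$.

## IV. Examples

The following examples are worked out analytically. No simulations are reported.

**Equally spaced frequencies:** Let $\sigma_k=1+ik\omega_0$ for $k\in\mathbb Z$, ordered by $|k|$, and let the perturbation level be fixed. Then $t_*=2\pi/\omega_0$. The power system in [1] has $m=4$ and $t=3$. With these dimensions, TLCURE almost surely converges if $\omega_0<\pi/6$. It almost surely stalls, in the sense of Theorem 1(iii), if $\omega_0>\pi/6$. A single input would allow any $\omega_0<2\pi/3$. If only one output is retained and $\omega_0=1$, the output-side algorithm converges while the input-side algorithm stalls.

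This example also shows that $mt$ cannot be replaced by $t$ in (12). For $t_*/m<t<t_*$, the function $e^\tau$ on $[0,t]$ has a smooth $t_*$-periodic extension. Hence $\alpha_r(t,0)$ decays faster than every power of $r$. Yet $\varepsilon_r(t,0,v)$ almost surely has a positive limit.

**Real interpolation points:** Let $\sigma_k=k$ for $k\ge1$, so that $t_*=\infty$. Take $m=2$ and $c_k=\frac12[\,e^{-k}\ \ {-1}\,]^T$. A row $[G_1\ G_2]$ satisfies all the conditions exactly when $e^{-s}G_1-G_2$ vanishes at the positive integers. Since $t_*=\infty$, this means that $g_2$ is $g_1$ delayed by one second. Hence $t_1=1$ and $t_2=\infty$.

These directions thus create a finite critical horizon, although the points impose none. By Theorem 2(i), a perturbation as in Definition 5 removes it almost surely, however fast its levels decay.

## V. Conclusion

For distinct interpolation points, the convergence of TLCURE is governed by $m$ critical horizons. When $t_*<\infty$, the tangential directions can place them anywhere in the region (4). Random perturbations that satisfy the sharp condition (3) move all of them to $t_*/m$. For perturbations of fixed size, the same factor $m$ in the interval length determines the modal errors at finite order, up to a polynomial factor.

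Theorems 2 and 3 require the points and the nominal directions to be independent of the perturbations. Rules that adapt to earlier perturbations, discrete distributions of directions, and the behavior exactly at a critical horizon are not treated here.
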